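# Logarithmic Margin Bounds for General Online Prediction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Predtron algorithm of Jain, Natarajan and Tewari has cumulative loss $O(R^2/\gamma^2)$ when instances of norm at most $R$ are separated with margin $\gamma$ by a unit-norm matrix $W^*$. Under the same hypotheses, we give a deterministic algorithm with loss $O\big(\sum_{i,j}\log(1+R^2W_{ij}^{*2}/\gamma^2)\big)$. The hidden constant is an absolute multiple of the largest loss value. This bound is never of larger order than $R^2/\gamma^2$, contains no dimension, and is logarithmic in $1/\gamma$ for sparse $W^*$. Similar bounds hold for column norms and singular values. The algorithm is not known to be efficient. A randomized polynomial-time variant obtains, with high probability, the same bound with $\min\{u^2,|u|\}$ in place of $\log(1+u^2)$. For binary classification in high enough dimension, both entrywise bounds are optimal up to constants for every profile of weights: the first among all learners, and the second among learners that announce a linear predictor before each round. We also prove a matching lower bound for low-rank multiclass classification with no more classes than features.

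## 1 Introduction

Multiclass classification, multilabel prediction and ranking all ask a learner to choose from a large finite set under a problem-specific loss. Jain, Natarajan and Tewari [1] treat these problems together with a generalized perceptron, Predtron. Suppose that instances have norm at most $R$ and that some $W^*$ of unit Frobenius norm has margin $\gamma$. Their Theorem 1 bounds the cumulative loss by $4R^2C_{\mathbf L}^2/(c_{\mathbf L}\gamma^2)$, where $C_{\mathbf L}$ and $c_{\mathbf L}$ are the largest and smallest positive losses. Their loss-driven variant [1, Theorem 14] achieves $4R^2C_{\mathbf L}/\gamma^2$.

The order $R^2/\gamma^2$ is unavoidable for the worst $W^*$ (see, e.g., [3]). We ask what is achievable for a given $W^*$. With $U^*=2RW^*/\gamma$, the better of the two bounds above is $C_{\mathbf L}\sum_{i,j}U_{ij}^{*2}$, so each weight is charged its square. We show that a logarithm suffices.

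* **A logarithmic bound.** Under the hypotheses of [1, Theorem 1], a deterministic algorithm has loss at most $12\,C_{\mathbf L}\sum_{i,j}\log(1+U_{ij}^{*2}/3)$. It needs no knowledge of $R$, $\gamma$ or $W^*$. Theorem 1 gives a general form that also covers group-sparse and low-rank separators. This algorithm evaluates high-dimensional integrals, and we do not make it efficient.
* **A polynomial-time version.** A randomized algorithm that predicts with a single linear map has loss $O(C_{\mathbf L}\sum_{i,j}\min\{U_{ij}^{*2},|U^*_{ij}|\})$ with high probability (Theorem 2).
* **Lower bounds.** In high-dimensional binary classification, both bounds are tight even if the learner is told the magnitudes of the weights. The second is tight among learners that announce their linear predictor in advance (Theorem 4). Theorem 5 treats rank and trace-norm constraints in multiclass classification.

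For example, take binary classification in high dimension, with $W^*$ an unknown coordinate vector. Predtron can make order $R^2/\gamma^2$ mistakes. The best learner that announces a linear predictor makes order $R/\gamma$, and the best unrestricted learner makes order $\log(R/\gamma)$.

### 1.1 Related Work

The structured perceptron [2] and recent surrogate-regret methods [4, 5, 6] give bounds that are quadratic in $1/\gamma$ on separable data. So does mirror descent with group or trace norms ([7] and [1, Theorem 15]). Voting over a cover gives bounds logarithmic in $1/\gamma$ for halfspaces, at a price that grows with the dimension (see, e.g., [11]).

The closest results we know come from convex optimization. Bullins, Guzmán, Martínez-Rubio and Molina [8] determine, up to logarithmic factors, the sequential fat-shattering dimension of $\ell_q$ balls against Euclidean vectors. In our notation this gives $\tilde O((R/\gamma)^q)$ mistakes in binary classification when $\|W^*\|_q\le1$ and $1\le q<2$. Martínez-Rubio and Guzmán [9] attain the corresponding optimization rates in polynomial time; see also [10] for $q=1$. Theorem 2 removes the logarithmic factors for Euclidean instances, adapts to $q$, and handles general prediction problems. Theorem 1 goes below $R/\gamma$, which no assumption of the form $\|W^*\|_q\le 1$ with $q\ge1$ can deliver in high dimension.

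Several of our tools are borrowed. The algorithms descend from weighted majority [12]. Comparing a prior with its translate by a large-margin vector is the PAC-Bayes argument of Langford and Shawe-Taylor [13]. Heavy-tailed sparsity priors are due to Dalalyan and Tsybakov [14], and Gerchinovitz [15] used them in online regression. Dalalyan [16] studied the matrix Student prior, computing its marginals and a rank-dependent divergence bound. Cutting at an approximate centroid appears in [17], and [18] relates centroids to voting.

Our analysis combines three observations. A translation of these priors costs only a quadratic amount in the directions where it is small. Noise of constant variance per coordinate is harmless for Euclidean instances. Finally, a knockout tournament extends voting to any number of predictions at no cost in the bound.

## 2 Framework and Main Result

### 2.1 Predictions, Scores and Margin

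We use the framework of [1]. There are $k$ predictions, $\ell$ labels, and a loss $\mathbf L(\sigma,y)\in[0,C_{\mathbf L}]$. Each set $\Sigma_y=\{\sigma:\mathbf L(\sigma,y)=0\}$ is nonempty. Prediction $\sigma$ is represented by a unit vector $\mathrm{rep}(\sigma)\in\mathbb R^d$. A score $t\in\mathbb R^d$ is decoded as $\mathrm{pred}(t)\in\arg\max_\sigma\langle\mathrm{rep}(\sigma),t\rangle$, with a fixed tie-breaking rule.

Parameters $W$ lie in Euclidean space $\mathbb R^D$. An instance is a linear map $X:\mathbb R^D\to\mathbb R^d$ of operator norm at most $R$. In the *matrix model* of [1, Theorem 1], $W\in\mathbb R^{d\times p}$ and $X(W)=Wx$ with $\|x\|_2\le R$. In round $\tau$ the learner sees $X_\tau$, predicts $\sigma_\tau$, and then sees $y_\tau$. The round is a *mistake* if $\sigma_\tau\notin\Sigma_{y_\tau}$.

We say that $W^*$ has *margin* $\gamma>0$ on the data if, for every $\tau$,
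$$\langle\mathrm{rep}(\sigma)-\mathrm{rep}(\sigma'),X_\tau(W^*)\rangle\ge\gamma\qquad\text{for all }\sigma\in\Sigma_{y_\tau},\ \sigma'\notin\Sigma_{y_\tau}.$$
The separability assumption of [1] implies this condition.

Let $g_\tau(\sigma,\sigma')$ be the unit vector in the direction of $X_\tau^\top(\mathrm{rep}(\sigma)-\mathrm{rep}(\sigma'))$, or zero if that vector vanishes. Before normalization the vector has length at most $2R$. Hence $U^*=2RW^*/\gamma$ satisfies
$$\langle g_\tau(\sigma,\sigma'),U^*\rangle\ge1\qquad\text{for all }\sigma\in\Sigma_{y_\tau},\ \sigma'\notin\Sigma_{y_\tau}.\tag{1}$$

### 2.2 Layouts

A *layout* $\mathcal B$ partitions the $D$ coordinates into blocks and arranges each block $B$ as a $d_B\times p_B$ matrix. Put $\nu_B=d_B+p_B+1$, and write $s_j(\cdot)$ for singular values. Define
$$\Lambda_{\mathcal B}(U)=\sum_{B}\nu_B\sum_j\log\Big(1+\frac{s_j(U_B)^2}{\nu_B}\Big),\qquad H_{\mathcal B}(U)=\sum_B\nu_B\sum_j\Big(\sqrt{1+\frac{s_j(U_B)^2}{\nu_B}}-1\Big).$$
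Logarithms are natural unless a base is shown. Both quantities are at most
$$\sum_B\sum_j\min\{s_j(U_B)^2,\ \sqrt{\nu_B}\,s_j(U_B)\}\le\|U\|_2^2.\tag{2}$$

The matrix model has four natural layouts:

* the *entry* layout, with $1\times1$ blocks;
* the *column* layout, with $d\times 1$ blocks;
* the *matrix* layout, with one $d\times p$ block;
* the *vector* layout, with one $dp\times1$ block.

### 2.3 A Voting Algorithm

Fix $\kappa>0$. Let $\pi_{\mathcal B}$ be the probability measure with density proportional to $\exp\big(-\frac{1+\kappa}2\Lambda_{\mathcal B}(W/\sqrt\kappa)\big)$. Its blocks are independent and have matrix Student distributions.

---

**Algorithm 1** Knockout voting, with layouts $\mathcal B_1,\dots,\mathcal B_J$ and parameter $\kappa$

Set $\eta=\sqrt\kappa/(1+\kappa)$ and $\mu=\frac1J\sum_{i}\pi_{\mathcal B_i}$. In each round $\tau$:

1. Receive $X_\tau$ and set the champion $c\leftarrow1$.
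2. For $\sigma=2,\dots,k$, play a match between $\sigma$ and $c$. If $\int\tanh(\eta\langle g_\tau(\sigma,c),W\rangle)\,d\mu(W)>0$, then $\sigma$ wins and $c\leftarrow\sigma$. Otherwise $c$ wins.
3. Predict $\sigma_\tau=c$ and receive $y_\tau$.
4. On a mistake, find a match whose loser $\sigma$ is in $\Sigma_{y_\tau}$ and whose winner $\sigma'$ is not. Multiply the density of $\mu$ by $1+\tanh(\eta\langle g_\tau(\sigma,\sigma'),W\rangle)$.

---

The match in step 4 always exists (Lemma 7). It need not involve the prediction that was played.

**Theorem 1.** *Suppose that $\|X_\tau\|_{\rm op}\le R$ for all $\tau$ and that $W^*$ has margin $\gamma$ on the data. Let $U^*=2RW^*/\gamma$. For every $n$, Algorithm 1 satisfies*
$$\sum_{\tau=1}^n\mathbf L(\sigma_\tau,y_\tau)\le C_{\mathbf L}\Big[(1+\kappa)^2\min_{i\le J}\Lambda_{\mathcal B_i}(U^*/\kappa)+2(1+\kappa)\log J\Big].$$
*In particular, in the matrix model with $\kappa=1$ and only the entry layout,*
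$$\sum_{\tau=1}^n\mathbf L(\sigma_\tau,y_\tau)\le12\,C_{\mathbf L}\sum_{i,j}\log\Big(1+\frac{4R^2W_{ij}^{*2}}{3\gamma^2}\Big).$$

The proof is in Appendix A.

Theorem 1 places no limit on computation. A decision list of length $s$ on $\{\pm1\}^p$ is a threshold function with $s+1$ nonzero integer weights of size $2^{O(s)}$. The theorem therefore learns it with $O(s(s+\log p))$ mistakes. Doing so in time polynomial in $p$ would solve the attribute-efficient learning problem for decision lists [19].

### 2.4 A Polynomial-Time Version

Call a learner *proper* if it announces $W_\tau$ before $X_\tau$ is chosen and then predicts $\mathrm{pred}(X_\tau(W_\tau))$. The adversary may look at $W_\tau$. Predtron is proper, while Algorithm 1 is not. Appendix B describes a proper learner, Algorithm 2, that uses a log-concave prior.

**Theorem 2.** *Fix a layout $\mathcal B$ and $\delta\in(0,1)$. Under the hypotheses of Theorem 1, with probability at least $1-\delta$, Algorithm 2 satisfies, for all $n$,*
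$$\sum_{\tau=1}^n\mathbf L(\sigma_\tau,y_\tau)\le42\,C_{\mathbf L}\,H_{\mathcal B}(5U^*).$$
*Each round calls $\mathrm{pred}$ once. The $i$-th mistake also needs one element of $\Sigma_{y_\tau}$ and $\mathrm{poly}(D,d,i,1/\delta)$ real operations, counting a singular value decomposition as polynomial time.*

## 3 Relationship with Existing Results

Take $J=1$ and $\|W^*\|_2\le1$. By (2), the bound of Theorem 1 is at most
$$(1+1/\kappa)^2\cdot4C_{\mathbf L}R^2/\gamma^2 .$$
So for large $\kappa$ its worst case is within a factor arbitrarily close to one of [1, Theorem 14]. That bound is in turn at most the bound of [1, Theorem 1]. When $W^*$ has structure, the gain can be exponential.

**Corollary 3.** *In the matrix model, let $W^*$ have margin $\gamma$ and $\|W^*\|_F\le1$, and put $A=R^2/\gamma^2$. Up to an absolute constant times $C_{\mathbf L}$, the following loss bounds hold. Those for Algorithm 2 hold with probability at least $1-\delta$.*

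| Assumption on $W^*$ | Layout | Algorithm 1 ($\kappa=1$) | Algorithm 2 |
|---|---|---|---|
| none | vector | $dp\log(1+\frac{A}{dp})$ | $A$ |
| $s$ nonzero entries | entry | $s\log(1+\frac As)$ | $\sqrt{sA}$ |
| entrywise $\ell_q$ norm $\le1$, $0<q\le2$ | entry | $A^{q/2}/q$ | $A^{q/2}$ if $q\ge1$ |
| $s$ nonzero columns | column | $sd\log(1+\frac A{sd})$ | $\sqrt{sdA}$ |
| rank $r$ | matrix | $r(d+p)\log(1+\frac A{r(d+p)})$ | $\sqrt{r(d+p)A}$ |
| trace norm $\le1$ | matrix | $\sqrt{(d+p)A}$ | $\sqrt{(d+p)A}$ |

*In every row both algorithms also satisfy the bound $A$. Run with all four layouts, Algorithm 1 attains all its bounds at once, at an additive cost below $6C_{\mathbf L}$.*

The sparse and $\ell_q$ rows contain no dimension, even inside a logarithm. These bounds need Euclidean control of the instances. They do not replace Corollaries 6 and 8 of [1], which allow $\ell_\infty$-type control.

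## 4 Lower Bounds

In binary classification we have $d=1$, $\mathrm{rep}(\pm1)=\pm1$ and the 0-1 loss. Writing $x_\tau=Rz_\tau$ with $\|z_\tau\|_2\le1$, the margin condition reads $y_\tau\langle U^*,z_\tau\rangle\ge1$. An example with this margin exists only if $\|U^*\|_2\ge1$.

**Theorem 4.** *Let $u\in\mathbb R^s$ with $\|u\|_2\ge1$, and let $p\ge s+\|u\|_2^2$. Consider binary classification in $\mathbb R^p$, where the learner knows $u$ and knows that $U^*$ is a signed permutation of $(u,0,\dots,0)$.*

*(a) Every randomized learner makes at least $\frac16\sum_i\log(1+u_i^2)$ mistakes in expectation on some such sequence.*

*(b) Every proper learner can be forced to make at least $\frac13\sum_i\min\{u_i^2,|u_i|\}$ mistakes.*

With the entry layout, Theorems 1 and 2 match (a) and (b) up to absolute constants for every $u$, without knowing $u$.

A change of algorithm is necessary. If $p\ge N=\lfloor4R^2/\gamma^2\rfloor$, then Predtron makes $N$ mistakes on a sequence separated by $W^*=e_1$. Appendix D gives the example, which is in the spirit of [20].

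**Theorem 5.** *Consider multiclass classification in the matrix model, with $d$ classes, $\mathrm{rep}(\sigma)=e_\sigma$ and the 0-1 loss. Let $2\le r\le d\le p$, $p\ge4$ and $A=R^2/\gamma^2\ge608$. For an absolute constant $c>0$, every randomized learner has worst-case expected loss at least*

*(a) $c\,rp\log(1+A/(rp))$ over separators with rank at most $r$ and $\|W^*\|_F\le1$;*

*(b) $c\min\{A,\sqrt{pA},dp\}$ over separators with trace norm at most $1$.*

Part (a) matches Corollary 3. Part (b) matches it when $A\le d^2p$.

## 5 Subset Ranking and Multilabel Ranking

In both problems a prediction is a permutation of $m$ items, and the NDCG loss lies in $[0,1]$. For subset ranking with relevance grades at most $Y_{\max}$, [1, Corollary 5] gives the bound $2^{Y_{\max}+3}m^2\log_2^2(2m)R^2/\gamma^2$. The loss-driven update of [1] already removes the factors involving $m$ and $Y_{\max}$. Our theorems improve the dependence on the margin.

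**Corollary 6.** *Consider the NDCG loss, and run Algorithm 1 with $\kappa=1$. The bounds for Algorithm 2 hold with probability at least $1-\delta$.*

*(a) In subset ranking, let the scores be $X_\tau w$ with $\|X_\tau\|_{\rm op}\le R$, and let $w^*$ have margin $\gamma$. With the entry layout, Algorithm 1 has loss at most $12\sum_i\log(1+4R^2w_i^{*2}/(3\gamma^2))$, and Algorithm 2 has loss at most $728\,R\|w^*\|_1/\gamma$.*

*(b) In multilabel ranking, let the scores be $Wx_\tau$ with $\|x_\tau\|_2\le R$, and let $W^*\in\mathbb R^{m\times p}$ have margin $\gamma$. With the matrix layout and $\nu=m+p+1$, Algorithm 1 has loss at most $4\nu\sum_j\log(1+4R^2s_j(W^*)^2/(\nu\gamma^2))$, and Algorithm 2 has loss at most $420\sqrt\nu\,R\|W^*\|_{\rm tr}/\gamma$.*

For the ranking representations of [1], both $\mathrm{pred}$ and an element of $\Sigma_y$ are found by sorting. Algorithm 2 therefore runs in time polynomial in $m$.

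## A Proof of Theorem 1

The proof uses three lemmas. The first concerns the tournament.

**Lemma 7.** *On a mistake round, some match has its loser $\sigma$ in $\Sigma_{y_\tau}$ and its winner $\sigma'$ outside $\Sigma_{y_\tau}$. For such a match, $g=g_\tau(\sigma,\sigma')$ is a unit vector with*
$$\langle g,U^*\rangle\ge1\qquad\text{and}\qquad\int\tanh(\eta\langle g,W\rangle)\,d\mu(W)\le0.$$

*Proof.* Every prediction except $\sigma_\tau$ loses exactly one match. The winner of that match is either $\sigma_\tau$ or loses a later match. Start at any element of $\Sigma_{y_\tau}$ and pass repeatedly from loser to winner. This chain ends at $\sigma_\tau\notin\Sigma_{y_\tau}$, so one of its steps leaves $\Sigma_{y_\tau}$.

The first inequality is (1), and it shows that $g\neq0$. The second follows from the rule for winning, since $g_\tau$ is antisymmetric and $\tanh$ is odd. ∎

The second lemma shows that the prior has unit variance in every direction.

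**Lemma 8.** *The density defining $\pi_{\mathcal B}$ is integrable, and $Z\sim\pi_{\mathcal B}$ has mean zero and identity covariance.*

*Proof.* Fix a block and write $\nu=\nu_B$. The matrix $Y=Z_B/\sqrt{\kappa\nu}$ has density proportional to $\det(I+YY^\top)^{-N/2}$, where $N=(1+\kappa)\nu$. Separate the last column as $Y=[Y',z]$, and put $P=I+Y'Y'^\top$. Then
$$\det(I+YY^\top)=\det P\cdot(1+z^\top P^{-1}z).$$
The substitution $z=P^{1/2}z'$ shows that integrating out $z$ leaves a constant times $(\det P)^{-(N-1)/2}$. The constant is finite when $N$ exceeds the number of rows. So deleting a column lowers $N$ by one. By transposition, so does deleting a row.

Delete $p_B-1$ columns and then $d_B-1$ rows. The finiteness condition holds at every step because $N>d_B+p_B+1$. One entry remains, with density proportional to $(1+y^2)^{-(\kappa\nu+3)/2}$. This density is integrable and has variance $1/(\kappa\nu)$. Hence each entry of $Z_B$ has variance one.

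The blocks are independent, and each is invariant under changing the sign of a row or a column. The entries are therefore centered and uncorrelated. ∎

The third lemma bounds the cost of translating a prior. It covers both algorithms.

**Lemma 9.** *Let $G$ be $\Lambda_{\mathcal B}$ or $H_{\mathcal B}$, and let $c,\lambda>0$. Let $Z$ have density $f(z)\propto\exp(-cG(\lambda z))$ and a finite second moment. For any $V\in\mathbb R^D$ and any function $F>0$ with $\log F(Z+V)$ integrable,*
$$\log\mathbb E\,F(Z)\ge\mathbb E\log F(Z+V)-c\,G(\lambda V).$$

*Proof.* We have $\mathbb EF(Z)=\mathbb E[F(Z+V)f(Z+V)/f(Z)]$. By Jensen's inequality it suffices to show
$$\mathbb E\,G(\lambda Z+\lambda V)-\mathbb E\,G(\lambda Z)\le G(\lambda V).$$
Both expectations are finite by (2).

We argue block by block. Put $Y=\lambda Z_B/\sqrt{\nu_B}$ and $T=\lambda V_B/\sqrt{\nu_B}$. Let $\Phi(P)=\operatorname{tr}\varphi(P)$, where $\varphi=\log$ for $\Lambda_{\mathcal B}$ and $\varphi=\sqrt{\cdot}$ for $H_{\mathcal B}$. The block contributes $\nu_B[\Phi(I+YY^\top)-\Phi(I)]$ to $G(\lambda Z)$.

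The matrices $Y$ and $-Y$ have the same law, and $\Phi$ is concave on positive definite matrices. Averaging over the two signs gives
$$\mathbb E\,\Phi\big(I+(Y+T)(Y+T)^\top\big)\le\mathbb E\,\Phi(I+YY^\top+TT^\top).$$
The functions $x^{-1}$ and $x^{-1/2}$ are operator decreasing, so $\varphi'$ is too. For $P\succeq I$ and $Q\succeq0$ we get
$$\Phi(P+Q)-\Phi(P)=\int_0^1\operatorname{tr}[\varphi'(P+tQ)Q]\,dt\le\int_0^1\operatorname{tr}[\varphi'(I+tQ)Q]\,dt=\Phi(I+Q)-\Phi(I).$$
Apply this with $P=I+YY^\top$ and $Q=TT^\top$, multiply by $\nu_B$, and sum over blocks. ∎

*Proof of Theorem 1.* Let $g_1,\dots,g_M$ be the vectors used on the mistakes among the first $n$ rounds. Put
$$F(W)=\prod_{i=1}^M\big(1+\tanh(\eta\langle g_i,W\rangle)\big).$$
By Lemma 7, no update increases the total mass of $\mu$, which starts at one. So for any of the $J$ layouts $\mathcal B$, and $Z\sim\pi_{\mathcal B}$,
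$$\mathbb E\,F(Z)\le J.\tag{3}$$

Let $\alpha=\kappa^{-1/2}$ and $V=\alpha U^*$, so that $\langle g_i,V\rangle\ge\alpha$. The function $\log(1+\tanh v)=v-\log\cosh v$ is increasing and is at least $v-v^2/2$. By Lemma 8, $\xi=\langle g_i,Z\rangle$ has mean zero and variance one. Therefore
$$\mathbb E\log\big(1+\tanh(\eta\langle g_i,Z+V\rangle)\big)\ge\mathbb E\Big[\eta(\alpha+\xi)-\frac{\eta^2(\alpha+\xi)^2}2\Big]=\eta\alpha-\frac{\eta^2(1+\alpha^2)}2=\frac1{2(1+\kappa)}.$$
Apply Lemma 9 with $c=(1+\kappa)/2$ and $\lambda=\kappa^{-1/2}$. Together with (3), it gives
$$\log J\ge\frac M{2(1+\kappa)}-\frac{1+\kappa}2\Lambda_{\mathcal B}(U^*/\kappa).$$
Solve for $M$, and note that the cumulative loss is at most $C_{\mathbf L}M$. For the entry layout, $\nu_B=3$. ∎

## B Algorithm Variants

### B.1 Choice of Prior

Let $\pi'_{\mathcal B}$ have density proportional to $\exp(-4H_{\mathcal B})$. The function $H_{\mathcal B}$ is convex, because $\operatorname{tr}(I+YY^\top)^{1/2}$ is the trace norm of $[I,Y]$. It grows at least linearly at infinity, so $\pi'_{\mathcal B}$ is log-concave with exponential tails.

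---

**Algorithm 2** Centroid prediction, with layout $\mathcal B$ and confidence $\delta$

Set $\mu=\pi'_{\mathcal B}$ and $W_1=0$. In each round $\tau$:

1. Receive $X_\tau$, predict $\sigma_\tau=\mathrm{pred}(X_\tau(W_\tau))$, and receive $y_\tau$.
2. If there is no mistake, set $W_{\tau+1}=W_\tau$.
3. On the $i$-th mistake, choose $\sigma\in\Sigma_{y_\tau}$ and put $g=g_\tau(\sigma,\sigma_\tau)$. Multiply the density of $\mu$ by $\exp(-(1-\langle g,W\rangle)_+)$ and normalize. Let $W_{\tau+1}$ be the average of $N_i=\lceil400Di^2/\delta\rceil$ independent samples, each within total variation distance $\delta/(4i^2N_i)$ of $\mu$.

---

We use three published facts.

* **(F1)** If $\xi$ is a real log-concave random variable, then $\Pr(\xi\le\mathbb E\xi)\ge1/e$, and its density is at most $1/\sqrt{\operatorname{Var}\xi}$ [21, Section 5].
* **(F2)** If $Z$ is log-concave and $\mathbb E\|Z\|_2^2\le D$, then $\Pr(\|Z\|_2>t\sqrt D)\le e^{1-t}$ for $t>1$ [21, Section 5].
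* **(F3)** Let $\Psi$ be convex and $K$-Lipschitz on $\mathbb R^D$, and let the density proportional to $e^{-\Psi}$ have second moment at most $m_2$. Then one can sample within total variation distance $\epsilon$ of it using $\mathrm{poly}(D,K,m_2,1/\epsilon)$ subgradient evaluations and real operations. This is the subgradient Langevin bound of [22, Section 4], with Pinsker's inequality.

**Lemma 10.** *A vector $Z\sim\pi'_{\mathcal B}$ has mean zero and covariance at most $I$.*

*Proof.* As in Lemma 8, the entries are centered and uncorrelated. Permuting rows and columns shows that the entries of a block have a common variance.

Fix an $a\times b$ block, transposed if necessary so that $a\le b$. Let $\nu=a+b+1$, $Y=Z_B/\sqrt\nu$ and $S=(I+YY^\top)^{1/2}$. The density of $Y$ is proportional to $\exp(-4\nu\operatorname{tr}S)$, and $\nabla\operatorname{tr}S=S^{-1}Y$. The vector field $Y\mapsto SY$ is smooth, and it and its first derivatives grow polynomially. Integration by parts therefore gives
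$$4\nu\,\mathbb E\|Y\|_F^2=\mathbb E\operatorname{div}(SY).\tag{4}$$

The field commutes with orthogonal transformations on the left and right. So we may compute its divergence at a diagonal $Y$, with diagonal entries $s_j\ge0$. Put $t_j=\sqrt{1+s_j^2}$. Differentiating $S^2=I+YY^\top$ gives
$$\frac{\partial S_{ij}}{\partial Y_{ij}}=\frac{(1+\delta_{ij})s_j}{t_i+t_j}\qquad(i,j\le a).$$
Since $s_j^2/(t_i+t_j)\le t_j$,
$$\operatorname{div}(SY)=b\operatorname{tr}S+\sum_{i,j\le a}\frac{(1+\delta_{ij})s_j^2}{t_i+t_j}\le(b+a+1)\operatorname{tr}S=\nu\operatorname{tr}S.$$

Let $v=\mathbb E\|Y\|_F^2/a$. By Cauchy–Schwarz, $\mathbb E\operatorname{tr}S\le a\sqrt{1+v}$. So (4) yields $4v\le\sqrt{1+v}$, and hence $v\le1/3$. Each entry of $Z_B$ has variance $\nu v/b$, which is at most one because $\nu\le3b$. ∎

**Lemma 11.** *Let $g_1,\dots,g_M$ be unit vectors and $b_1,\dots,b_M$ real numbers. Let $\mu_1=\pi'_{\mathcal B}$, and let $\mu_{i+1}$ be the probability measure proportional to $\exp(-(b_i+1-\langle g_i,W\rangle)_+)\,\mu_i$. Suppose that, for every $i$,*
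$$\mu_i\{W:\langle g_i,W\rangle\le b_i\}\ge1/4\qquad\text{and}\qquad\langle g_i,V\rangle\ge b_i+5.$$
*Then $M\le42H_{\mathcal B}(V)$.*

*Proof.* Let $F$ be the product of the $M$ factors, and let $Z\sim\pi'_{\mathcal B}$. The $i$-th factor is at most one everywhere, and at most $1/e$ on a set of $\mu_i$-measure at least $1/4$. Hence
$$\log\mathbb EF(Z)\le M\log\big(1-(1-e^{-1})/4\big)\le-0.158M.$$
Next, $(x-4)_+\le x^2/16$ for all real $x$. By Lemma 10,
$$\mathbb E\big(b_i+1-\langle g_i,Z+V\rangle\big)_+\le\mathbb E\big(-\langle g_i,Z\rangle-4\big)_+\le1/16.$$
Lemma 9 now gives $\log\mathbb EF(Z)\ge-M/16-4H_{\mathcal B}(V)$. Thus $0.0955M\le4H_{\mathcal B}(V)$. ∎

*Proof of Theorem 2.* Every measure $\mu$ in the algorithm is log-concave. Condition on the past at the $i$-th mistake, and let $\bar W$ and $\Gamma$ be the mean and covariance of the updated $\mu$.

With exact samples, $\mathbb E\|\Gamma^{-1/2}(W_{\tau+1}-\bar W)\|_2^2=D/N_i$. By Markov's inequality, this norm exceeds $0.1$ with probability at most $\delta/(4i^2)$. Inexact sampling adds at most $\delta/(4i^2)$. Since $\sum_i\delta/(2i^2)<\delta$, with probability at least $1-\delta$ the norm is at most $0.1$ after every mistake. The initial point $W_1=0$ is the exact mean.

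On this event, (F1) shows that in every round and for every unit vector $g$,
$$\mu\{W:\langle g,W\rangle\le\langle g,W_\tau\rangle\}\ge1/e-0.1>1/4.$$
On a mistake, the chosen $g$ has $\langle g,W_\tau\rangle\le0$ by the definition of $\mathrm{pred}$. It also has $\langle g,5U^*\rangle\ge5$ by (1). Lemma 11, with $b_i=0$ and $V=5U^*$, bounds the number of mistakes and hence the loss.

It remains to bound the cost of sampling after the $i$-th mistake. On block $B$, the gradient of $H_{\mathcal B}$ is $(I+W_BW_B^\top/\nu_B)^{-1/2}W_B$. Its singular values are at most $\sqrt{\nu_B}$, so $\|\nabla H_{\mathcal B}\|_2^2\le3D$. The potential of $\mu$ is therefore convex and $(4\sqrt{3D}+i)$-Lipschitz.

By Jensen's inequality and Lemma 10, the product of the $i$ factors has $\pi'_{\mathcal B}$-mean at least $e^{-2i}$. Thus $\mu\le e^{2i}\pi'_{\mathcal B}$, and (F2) bounds the second moment of $\mu$ by $O(Di^2)$. Now (F3) gives the stated cost. ∎

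### B.2 Choice of Thresholds

Nonzero thresholds in Lemma 11 remove the logarithmic factors from the $\tilde O(1/\epsilon)$ query bound of [8, 9] for Euclidean-Lipschitz minimization over the $\ell_1$ ball.

**Corollary 12.** *Let $f$ be convex on the unit $\ell_1$ ball of $\mathbb R^D$, with an oracle that returns values and subgradients of Euclidean norm at most one. For every $D$ and $\epsilon>0$, a deterministic method queries an $\epsilon$-optimal point within $1+728/\epsilon$ queries.*

*Proof.* Use the entry layout. Let $x^*$ be a minimizer and put $V=10x^*/\epsilon$. At step $i$, let $\bar W_i$ be the exact mean of $\mu_i$. Put $x_i=\epsilon\bar W_i/10$, and query its Euclidean projection $x_i'$ onto the ball. Choose a unit vector $g_i$ as follows.

* If $\|x_i'-x_i\|_2\ge\epsilon/2$, let $g_i$ point along $x_i'-x_i$.
* Otherwise let $g_i$ point opposite to the subgradient. If the subgradient is zero, stop, since $x_i'$ is optimal.

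In both cases $\langle g_i,x^*-x_i\rangle\ge\epsilon/2$, unless $x_i'$ is $\epsilon$-optimal. Set $b_i=\langle g_i,\bar W_i\rangle$. By (F1), the hypotheses of Lemma 11 hold until an $\epsilon$-optimal point is queried. By (2), the number of earlier steps is at most $42\sqrt3\,\|V\|_1\le728/\epsilon$. ∎

## C Details of Results in Sections 3 and 5

*Proof of Corollary 3.* The values of $\nu_B$ for the entry, column, matrix and vector layouts are $3$, $d+2$, $d+p+1$ and $dp+2$. Also $\|U^*\|_F^2\le4A$.

Suppose that all blocks have $\nu_B=\nu$ and that, in total, at most $t$ of their singular values are nonzero. By concavity of the logarithm, and by (2) with Cauchy–Schwarz,
$$\Lambda_{\mathcal B}(U^*)\le t\nu\log\big(1+4A/(t\nu)\big),\qquad H_{\mathcal B}(5U^*)\le10\sqrt{t\nu A}.$$
This gives the sparse, column and rank rows, and the first row for Algorithm 1.

The $\ell_q$ row follows from $\log(1+x^2)\le(2/q)|x|^q$ for $0<q\le2$, and from $\min\{x^2,|x|\}\le|x|^q$ for $1\le q\le2$. The trace-norm row and the bound $A$ follow from (2). With four layouts, the additive term is $4\log4<6$. ∎

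*Proof of Corollary 6.* Apply Theorems 1 and 2 with $C_{\mathbf L}=1$. By (2), $42H_{\mathcal B}(5U^*)\le420(R/\gamma)\sum_B\sqrt{\nu_B}\,\|W_B^*\|_{\rm tr}$. For the entry layout, use $420\sqrt3<728$. ∎

## D Proofs for Results in Section 4

*Proof of Theorem 4.* Call $u_i$ *large* if $|u_i|\ge1$. Scan the other entries in order, closing a *group* as soon as its sum of squares reaches one. Each group has sum of squares in $[1,2)$. The leftover entries have sum of squares below one.

Every entry that is not large gets one coordinate of its own. A large entry will get at most $u_i^2$ coordinates of its own, so $p$ coordinates suffice. Let $N$ be the total number of rounds below. We have $N\ge1$, because $\|u\|_2\ge1$ forces at least one group or large entry.

(a) All signs in this part are independent and uniform. For a group $G$, set $U^*_G=\varepsilon u_G$. Present $z=u_G/\|u_G\|_2$ with label $\varepsilon$. Then $\varepsilon\langle U^*,z\rangle=\|u_G\|_2\ge1$.

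For a large entry, let $j=\lfloor\log_2u_i^2\rfloor$, and index $2^j$ coordinates by $v\in\{\pm1\}^j$. Draw signs $\varepsilon_0,\dots,\varepsilon_j$, and place $\varepsilon_0|u_i|$ at the coordinate $(\varepsilon_0\varepsilon_1,\dots,\varepsilon_0\varepsilon_j)$. Present the unit vectors
$$z^{(0)}=2^{-j/2}(1)_v,\qquad z^{(l)}=2^{-j/2}(v_l)_v\quad(1\le l\le j),$$
with labels $\varepsilon_0,\dots,\varepsilon_j$. Each satisfies $\varepsilon_l\langle U^*,z^{(l)}\rangle=2^{-j/2}|u_i|\ge1$.

The instances are fixed and the labels are independent and uniform. So any learner makes at least $N/2$ mistakes in expectation, and some choice of signs achieves this. A large entry has $\log(1+u_i^2)\le2(j+1)$, a group contributes at most two, and the leftover contributes at most one. Thus $\sum_i\log(1+u_i^2)\le2N+1\le3N$.

(b) If $\langle W_\tau,z\rangle\le0$, a proper learner errs on at least one of $(z,+1)$ and $(-z,-1)$. Both examples impose the same constraint $\langle U^*,z\rangle\ge1$. We say that the adversary *plays* $z$ when it presents one on which the learner errs.

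For a group $G$, choose $\varepsilon$ so that $\varepsilon u_G/\|u_G\|_2$ can be played. Play it and set $U^*_G=\varepsilon u_G$.

For a large entry, take a set $S$ of $m=\lfloor|u_i|\rfloor$ coordinates. First play $\varepsilon\mathbf 1_S/m$ for a suitable sign $\varepsilon$. Then, while $|S|>1$, choose $h\in S$ maximizing $\varepsilon W_{\tau,h}$, play
$$z=\varepsilon(\mathbf 1_S-|S|e_h)/m,$$
and remove $h$ from $S$. This vector satisfies $\langle W_\tau,z\rangle\le0$ and $\|z\|_2^2=|S|(|S|-1)/m^2\le1$.

Place $\varepsilon|u_i|$ at the surviving coordinate. All $m$ played vectors equal $\varepsilon/m$ there, so all constraints hold. Every round is a mistake, and $m\ge|u_i|/2$. Hence $\sum_i\min\{u_i^2,|u_i|\}\le2N+1\le3N$. ∎

*The example for Predtron.* Let $z_1,\dots,z_N$ be the rows of an $N\times N$ orthogonal matrix whose first column is constant and equal to $N^{-1/2}\ge\gamma/(2R)$. Predtron keeps its weights in the span of past instances, so $\langle W_\tau,z_\tau\rangle=0$. The adversary can therefore play each $z_\tau$ in turn, and $W^*=e_1$ has margin $\gamma$.

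Theorem 5 rests on the following construction.

**Lemma 13.** *Let $a,m,j$ be positive integers with $a+1\le d$ and $a+m+1\le p$. Every randomized multiclass learner makes at least $amj/2$ mistakes in expectation on some sequence with $\|x_\tau\|_2\le R$, on which a matrix $W^*$ has margin $\gamma$ and satisfies*
$$\operatorname{rank}W^*\le a+1,\qquad\|W^*\|_F^2\le76\cdot4^jam/A.$$

*Proof.* Number the classes from $0$. Name $a+m+1$ of the feature basis vectors $f_0,\dots,f_a,f'_1,\dots,f'_m$. Put $h=2\gamma/R$ and $\beta=2^jh$. For $i\le a$ and $l\le m$, let $G_{il}$ be independent and uniform on the $2^j$ odd multiples of $h$ in $(-\beta,\beta)$. Define
$$W^*f_i=3\beta e_i\quad(0\le i\le a),\qquad W^*f'_l=\sum_{i=1}^aG_{il}e_i,$$
with all other columns zero. The rank is at most $a+1$, and
$$\|W^*\|_F^2\le\beta^2\big(am+9(a+1)\big)\le19\beta^2am=76\cdot4^jam/A.$$

For $1\le i\le a$ and an even multiple $\theta$ of $h$ in $(-\beta,\beta)$, consider
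$$x=\frac R2\Big(f'_l+f_i+\Big(1+\frac\theta{3\beta}\Big)f_0\Big).$$
It has norm at most $R$. In units of $R/2$, class $0$ has score $3\beta+\theta$ and class $i$ has score $3\beta+G_{il}$. Every other class has score below $\beta$. So the top class has margin at least $hR/2=\gamma$, and it is class $i$ exactly when $G_{il}>\theta$.

Run a binary search of $j$ rounds on each $G_{il}$. Given the past, every label is uniform on two classes, so each round is a mistake with probability at least $1/2$. Averaging over $G$ gives a fixed sequence with the stated loss. ∎

*Proof of Theorem 5.* Put $a_0=\lfloor r/2\rfloor$ and $m_0=p-a_0-1$. Then $a_0+1\le r$, $m_0\ge p/4$ and $rp/12\le a_0m_0\le rp$. Lemma 13 applies to all $a\le a_0$ and $m\le m_0$.

(a) Let $K=\lfloor A/304\rfloor\ge A/608$. The norm constraint holds whenever $4^{j-1}am\le K$.

If $K\le a_0m_0$, take $j=1$, $m=\min\{m_0,K\}$ and $a=\lfloor K/m\rfloor$. The expected loss is at least $K/4\ge A/2432$, and $A\ge rp\log(1+A/(rp))$.

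If $K>a_0m_0$, take $a=a_0$, $m=m_0$ and $j=1+\lfloor\log_4(K/(a_0m_0))\rfloor$. Then $A/(rp)\le608\cdot4^j$, so $\log(1+A/(rp))\le j\log2433$. The expected loss is at least $rpj/24$, as required.

(b) Take $r=d$ and $j=1$. The matrix of Lemma 13 satisfies
$$\|W^*\|_{\rm tr}^2\le(a+1)\|W^*\|_F^2\le608a^2m/A.$$
Let $K=\lfloor A/608\rfloor\ge A/1216$, $m=\min\{m_0,K\}$ and $a=\min\{a_0,\lfloor\sqrt{K/m}\rfloor\}$. Then the trace norm is at most one.

If $K\le m_0$, we have $am=K$. Otherwise $am\ge\min\{a_0m_0,\frac12\sqrt{Km_0}\}$. In both cases the expected loss $am/2$ is at least an absolute constant times $\min\{A,\sqrt{pA},dp\}$. ∎
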